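# Reference Block Estimator: Logarithmically Many Labels without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The reference distance estimator matches its fully supervised version when a known informative feature is conditionally independent of the others. We prove that unlabeled data can replace almost all labels without any such independence. Let $n$ binary features follow a mixture of $k$ Markov random fields of order $t$ and width $\lambda$, where $k,t,\lambda$ are arbitrary constants. The graphs may be unknown, dense and different in each class. We assume no separation, identifiability or correlation decay. With polynomially many unlabeled examples, $O(\varepsilon^{-2}\log(n/\varepsilon))$ labels suffice to come within $\varepsilon$ of the Bayes error. This is optimal for small $\varepsilon\ge n^{-O(1)}$, whereas supervised learning needs $\Omega(n)$ labels. With no labels, the same method properly learns the mixture in total variation. The running time is quasi-polynomial in general, and polynomial for a family that includes dense mean-field models. The proofs rest on a new uniqueness theorem for sums of exponentials of polynomials on the cube.

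## 1 Introduction

Semi-supervised learning [1] seeks to replace labeled examples by unlabeled ones. Its classical guarantees rest on independence or on identifiability. Co-training [2] and surrogate learning [3] use features that are independent given the class. Castelli and Cover [4] assume that the unlabeled distribution determines the mixture components, so that labels are needed only to name them.

How close can a few labels bring us to a classifier trained on unlimited labels? Li [5] calls that target the semi-perfect classifier. His reference distance estimator (RDE) reaches it when an informative reference feature is conditionally independent of each other feature. Otherwise his bound contains dependence terms that do not shrink with more data.

We answer the question for a standard model of dependent features, with the Bayes classifier as the target. Each class is a Markov random field of bounded order and width, such as an Ising model at any fixed temperature. We replace the reference feature by a small block of features, and predict that block from the rest. There are three results.

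1) Polynomially many unlabeled examples give a polynomial-size list that contains an accurate copy of every class of non-negligible weight (Theorem 3).

2) For fixed small $\varepsilon$, the label complexity is $\Theta(\log n)$ with unlabeled data and $\Omega(n)$ without it (Theorems 4 and 6).

3) The mixture itself is properly learnable in total variation, from polynomially many examples and in quasi-polynomial time (Theorem 5).

A single field of bounded width is efficiently learnable [6]. So is a mixture of a constant number of product distributions [7][8]. For mixtures with dependent features, the closest results are [9] and [10]. The first needs sparse separators, rank conditions and one conditionally independent feature. The second needs a known sparse directed graph and a non-degeneracy condition. See also [11] on the identifiability of Ising mixtures and [12] on mixtures of exponential families. To our knowledge, neither a logarithmic label bound nor subexponential-time learning in total variation was known, even for two arbitrary Ising models of bounded width.

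Several tools are borrowed. Our predictor is multicalibrated in the sense of [13], and we use it in the manner of outcome indistinguishability [14]. Real algebraic geometry was used to make identifiability quantitative in [15], and gaps between scales were used to merge components in [16]. Counting disjoint top-degree monomials comes from polynomial anti-concentration [17]. For $t=1$, uniqueness theorems like Theorem 1 are known [18].

## 2 Reference Block Estimator

Examples are points $x\in\{-1,1\}^n$, with $n\ge2$. Polynomials are multilinear, $H=\sum_B\theta_Bx^B$ with $x^B=\prod_{j\in B}x_j$. Write $|H|=\sum_B|\theta_B|$. The *width* of $H$ is $\max_j\sum_{B\ni j}|\theta_B|$. The data follow

$$P=\sum_{c=1}^k w_cP_c,\qquad P_c(x)\propto e^{H_c(x)}, \tag{1}$$

where each $H_c$ has degree at most $t$, width at most $\lambda$ and no constant term. The label $y\in\{1,\dots,k\}$ is an unknown function of the class $c$, so several classes may share a label.

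A *restriction* of a polynomial fixes some variables and drops the constant term. It increases neither $|H|$ nor the width. Every mixture (1) satisfies

$$P(x_S\mid x_{-S})\ge(2e^{2\lambda})^{-|S|}, \tag{2}$$

where $x_{-S}$ denotes the features outside $S$.

The following condition is used only to improve the running time. The *envelope condition* holds if the learner knows a polynomial with coefficients $\theta^\circ_B\ge0$ and width at most $d$ such that, for every class $c$ and feature $j$, at most $d$ sets $B\ni j$ have $|\theta_{c,B}|>\theta^\circ_B$. The choice $\theta^\circ_B=\lambda n^{1-|B|}$ for $1\le|B|\le t$ covers dense mean-field interactions plus an unknown graph of bounded degree. A known graph of any maximum degree $\Gamma$ with couplings $O(1/\Gamma)$ is also covered.

Throughout, "bounded" and $O(\cdot)$ allow dependence on $k,t,\lambda$, and on $d$ when it is used. Time counts arithmetic operations, including $\exp$ and $\log$.

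A *reference block* is a set $S$ of boundedly many features. Put $q=2^{|S|}$ and $z=x_{-S}$, and let $r\in\{0,1\}^q$ be the indicator vector of the value of $x_S$. Fix a dictionary $\mathcal D$ of monomials in $z$ and a tolerance $\xi\le1/2$. A *reference block estimator* (RBE) is a function $u=u(z)\in[0,1]^q$ such that

$$\big|\mathbb E\big[\chi(z)\,\langle\phi(u),r-u\rangle\big]\big|\le\xi\quad\text{for all }\chi\in\mathcal D\text{ and all }\phi:[0,1]^q\to[-1,1]^q. \tag{3}$$

Like the RDE, it is built from co-occurrence counts in unlabeled data. The construction is that of [13].

**Lemma 1.** *With probability $1-\xi$, an RBE can be found from $\xi^{-O(1)}\log(2|\mathcal D|)$ unlabeled examples, in time $(n|\mathcal D|/\xi)^{O(1)}$.*

**Proof:** Maintain $v(z)\in[0,1]^q$, initially zero. Let $u$ be $v$ rounded down to multiples of $\xi/(2q)$. It takes at most $R=(2q/\xi+1)^q$ values. Put $\tau=\xi/(2qR)$.

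In each round, use fresh examples to estimate within $\tau/4$ all the numbers $\mathbb E[1\{u=u_0\}\chi(z)(r_i-v_i)]$. If every estimate is at most $3\tau/4$ in absolute value, stop. Summing over $u_0$ and $i$ contributes at most $\xi/2$ to (3), and rounding contributes at most $\xi/2$.

Otherwise one of the numbers exceeds $\tau/2$ in absolute value. Add $\pm(\tau/2)1\{u=u_0\}\chi$ to $v_i$, with the sign of that number, and clip to $[0,1]$. This lowers $\mathbb E\|r-v\|^2$ by at least $\tau^2/4$, so there are at most $4/\tau^2$ updates. Hoeffding's inequality gives the sample bound. ∎

### 2.1 Theoretical Analysis

#### 2.1.1 The case under separation

A polynomial is *$(M,\eta)$-spread* if, for some $s\ge1$, it has degree at most $s$ and has $M$ pairwise disjoint monomials of degree $s$ with coefficients at least $\eta$ in absolute value. A family is *$(M,\eta)$-separated* if all its pairwise differences are $(M,\eta)$-spread. We omit $\eta$ when any positive value will do.

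An *anchor set* of a separated family is a set of variables that contains such monomials for every pair. Fixing variables does not change a top-degree monomial that avoids them. Hence separation survives every fixing of variables outside an anchor set.

**Lemma 2.** *For all $t,L,M,C$ there are $D,C'$ with the following property. Given $L$ polynomials of degree at most $t$ in at most $n$ variables, and $0<\eta_0\le1/(2n)$, there is a decision tree of depth at most $D$ as follows. Each leaf has a number $\eta\in[\eta_0^{C'},\eta_0]$ such that every restricted polynomial is within $\eta^C$, in $|\cdot|$, of a polynomial that is zero or $(M,\eta)$-spread.*

**Proof:** We use induction on $t$, the case $t=0$ being trivial. Let $D_*,C_*$ be the constants for $(t-1,L,M,C+1)$. For $0\le i\le L$ define

$$\eta_{i+1}=\eta_i^{C_*(C+1)+t},\qquad M_{L+1}=1,\qquad M_i=M+D_*+LtM_{i+1}.$$

Call a polynomial *rich at level $i$* if it has $M_i$ disjoint monomials of degree $t$ with coefficients at least $\eta_i$ in absolute value. The set of rich polynomials grows with $i$. So it is the same at levels $i$ and $i+1$ for some $i\le L$.

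For each polynomial that is not rich, take a maximal disjoint family of degree-$t$ monomials with coefficients at least $\eta_{i+1}$ in absolute value. Query all their variables, at most $LtM_{i+1}$ in total. The remaining degree-$t$ part of each such polynomial has norm at most $n^t\eta_{i+1}\le\eta_i^{C_*(C+1)}$. Discard these parts, and apply induction to what remains of these polynomials, with $\eta_i$ in place of $\eta_0$.

At a leaf we have $\eta_i^{C_*}\le\eta\le\eta_i$, so the total error is at most $2\eta^{C+1}\le\eta^C$. Each query destroys at most one of the $M_i$ monomials of a rich polynomial. At least $M$ of them survive. ∎

Mixtures of the form (1) need not be identifiable. For example, $e^{bU}+e^{(1-b)U}=1+e^U$ for a bit $b\in\{0,1\}$ and any polynomial $U$. The next theorem shows that separation excludes all such identities.

**Theorem 1.** *For all $K,t$ there is $M$ with the following property. Let $\{H_c\}$ and $\{H'_a\}$ be two $M$-separated families, each of at most $K$ polynomials of degree at most $t$ without constant terms. If*

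$$\sum_c\alpha_ce^{H_c}=\sum_a\alpha'_ae^{H'_a}$$

*on the cube, with real coefficients, then the two sums have the same nonzero terms. In particular the functions $e^{H_c}$ are linearly independent.*

**Proof:** We first prove two statements about polynomials of degree at most $t$.

* $(\mathrm I_t)$ For every $K$ there is $M$ such that the exponentials of an $M$-separated family of size at most $K$ are linearly independent.
* $(\mathrm{II}_t)$ For every $K$ there is $D$ as follows. If $\sum_{c\le K}\alpha_ce^{H_c}=0$, then there is a set $T$ of at most $D$ variables such that, on every subcube fixing $T$, the terms cancel within each class of mutually proportional functions $e^{H_c}$.

*$(\mathrm I_t)$ implies $(\mathrm{II}_t)$.* Apply Lemma 2 to the pairwise differences. Take $C=2$, and take $\eta_0$ below the absolute value of every nonzero coefficient of every restriction of these differences. On a leaf, each restricted difference is then exactly zero or $M$-spread, and $(\mathrm I_t)$ gives the cancellation. Let $T$ consist of all variables in the tree. Fixing more variables only merges classes.

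*Proof of $(\mathrm I_1)$.* Take $M=K$ and fix $c$. For each $c'\ne c$, choose a separate variable $j$ with $\theta_{c,j}\ne\theta_{c',j}$. The operator

$$f\mapsto e^{-\theta_{c',j}}f|_{x_j=1}-e^{\theta_{c',j}}f|_{x_j=-1}$$

replaces a factor $e^{\theta x_j}$ by $2\sinh(\theta-\theta_{c',j})$. Together these operators annihilate every exponential except the one indexed by $c$.

*$(\mathrm I_{t-1})$ and $(\mathrm{II}_{t-1})$ imply $(\mathrm I_t)$.* Let $t\ge2$, and suppose that $e^{H_1},\dots,e^{H_K}$ are dependent. Put two indices in the same *group* if their polynomials have the same degree-$t$ part.

Choose a set $X_1$ that contains, for each pair within a group, enough disjoint top-degree monomials of their difference to apply $(\mathrm I_{t-1})$. Its size is bounded in terms of $K,t$. For every fixing of the variables outside $X_1$, the exponentials in one group are independent, as we see after dividing by one of them.

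Let $D$ be the constant of $(\mathrm{II}_{t-1})$ for $K!$ terms, and let $L$ be a large integer chosen below. For each pair in different groups, choose $(D+1)L$ nonzero degree-$t$ monomials of their difference. If $M$ is large, these can all be chosen disjoint from each other and from $X_1$. Put one variable of each into a set $X_2$. Let $X=X_1\cup X_2$, and write $z$ for the other variables.

For any points $x^1,\dots,x^K\in\{-1,1\}^X$ and every $z$, the matrix $[e^{H_c(x^i,z)}]_{i,c}$ is singular. Expanding its determinant gives

$$\sum_\sigma\operatorname{sgn}(\sigma)e^{E_\sigma(z)}=0,\qquad E_\sigma(z)=\sum_i(H_{\sigma(i)}-H_i)(x^i,z). \tag{4}$$

Monomials that avoid $X$ cancel in $E_\sigma$. Thus $\deg E_\sigma\le t-1$. If $\sigma$ maps every group to itself, then $\deg E_\sigma\le t-2$.

We choose the $X_2$-coordinates of the points so that every other $E_\sigma$ has $D+1$ disjoint nonzero monomials of degree $t-1$, whatever the $X_1$-coordinates are. Choose them uniformly at random. Fix $\sigma$, the $X_1$-coordinates, and an index $i$ whose group differs from that of $\sigma(i)$. For each monomial $x_jz^B$ chosen for this pair, the coefficient of $z^B$ in $E_\sigma$ is an affine function of the random signs. The sign $x^i_j$ has a nonzero coefficient in that function.

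Split these affine functions into $D+1$ batches of size $L$. A generic linear combination of one batch involves at least $L$ signs. By Erdős's Littlewood–Offord bound [19], such an affine function vanishes with probability at most $L^{-1/2}$. This also bounds the probability that the whole batch vanishes. The required choice therefore exists once $K!\,2^{K|X_1|}(D+1)L^{-1/2}<1$.

Now fix any $z^0$. Choose the $X_1$-coordinates one point at a time, so that the diagonal block of each group is nonsingular at $z^0$. This is possible for the following reason. While a block is incomplete, some nonzero combination of its functions vanishes at its points chosen so far. By independence, this combination is nonzero for some choice of the next point, and that choice raises the rank.

Apply $(\mathrm{II}_{t-1})$ to (4), on the subcube containing $z^0$. There the group-preserving exponents have degree at most $t-2$, and all the others still have degree $t-1$. So the group-preserving terms sum to zero. At $z^0$, their sum is a positive multiple of the product of the block determinants. This contradiction proves $(\mathrm I_t)$.

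*Uniqueness.* Delete the zero terms. Apply $(\mathrm{II}_t)$ to the difference of the two sums, with $M$ larger than its constant for $2K$ terms. On each subcube fixing $T$, no two exponentials from one family are proportional. Hence the terms of the two sums are matched by a bijection.

Order the nonconstant monomials avoiding $T$ by degree, breaking ties in a fixed way. Order restricted polynomials by the sign of the leading coefficient of their difference. Within either family, this leading coefficient belongs to a top-degree monomial of the unrestricted difference, so it is the same on all subcubes. Each bijection preserves the order. Therefore all subcubes have the same bijection, and matched terms agree everywhere. ∎

From now on, $M$ is the constant of Theorem 1 for $K=2k$. Consider a block of bounded size. A matrix $\Theta$ with columns $F_1,\dots,F_K\in\mathbb R^q$, where $K\le2k$, is *$\eta$-admissible* if $F_c=e^{G_c}$ for an $(M,\eta)$-separated family of polynomials on the block. These must have degree at most $t$, no constant terms, and coefficients at most $\lceil\lambda\rceil+1$ in absolute value.

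Write $\Delta=\det(\Theta^T\Theta)$ and $\Theta^+=(\Theta^T\Theta)^{-1}\Theta^T$. Let $\operatorname{dist}(u,\Theta)$ be the Euclidean distance from $u$ to the column span.

**Corollary 1.** *There is a constant $C_1\ge1$, depending also on the bound on the block size, such that for $0<\eta\le1/2$, all $\eta$-admissible $\Theta,\Theta'$ and all $u\in[0,1]^q$,*

$$\Delta\ge\eta^{C_1},\qquad\|\Theta^+\|\le\eta^{-C_1}, \tag{5}$$

$$|(\Theta^+u)_c|\cdot\min_a\|F_c-F'_a\|\le\eta^{-C_1}\big(\operatorname{dist}(u,\Theta)+\operatorname{dist}(u,\Theta')\big)^{1/C_1}. \tag{6}$$

**Proof:** We use the Łojasiewicz inequality [20, Corollary 2.6.7]. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ implies $g=0$, then $|g|^p\le C|f|$ for some constants $p,C$.

Take as coordinates the exponentials of all coefficients, the number $e^\eta$ with $0\le\eta\le1/2$, and vectors $\alpha,\alpha'$ in unit balls. Admissibility is a finite union of closed semialgebraic conditions, so it defines a compact semialgebraic set. By Theorem 1, the inequality applies to $f=\Delta$ and $g=e^\eta-1$. Together with Cramer's rule, this gives (5). It also applies to

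$$f=\|\Theta\alpha-\Theta'\alpha'\|,\qquad g=(e^\eta-1)\,|\alpha_c|\min_a\|F_c-F'_a\|.$$

Substitute $\alpha=\kappa\Theta^+u$ and $\alpha'=\kappa\Theta'^+u$, where $\kappa=\eta^{O(1)}$ puts both vectors in the unit balls. This gives (6). ∎

We can now recover separated classes. The RBE need not predict the block optimally, because (3) alone forces it to reveal the local parameters.

**Theorem 2.** *Let $\eta\le1/(2n)$ be a power of $1/2$. There are a constant $C_2$ and an algorithm that draws at most $\eta^{-C_2}$ unlabeled examples and outputs at most $\eta^{-C_2}$ polynomials, with the following guarantee. Suppose that the data are a mixture of at most $k$ fields whose polynomials have degree at most $t$, have width at most $\lambda+1$, and are $(M,\eta)$-separated. With probability $1-\eta$, every class with $w_c\ge\eta$ has an output $H$ with $|H-H_c|\le\eta$. The time is $\eta^{-O(\log(1/\eta))}$, or $\eta^{-O(1)}$ under the envelope condition.*

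**Proof:** Try every number $K\le k$ of classes and every set $A$ of at most $k^2Mt$ features. We analyze the trial in which $K$ is correct and $A$ is an anchor set. For each block $S=A\cup B$ with $|B|\le t$, compute an RBE with $\xi=\eta^{C_3}$. The integer $C_3$ is chosen last, and the exponents written $O(1)$ in Steps 2 and 3 do not depend on it.

Let $F_c(z)$ be the exponential of the restriction of $H_c$ to $S$ at $z$. Let $\Theta=\Theta(z)$ have these columns. It is $\eta$-admissible for every $z$, and

$$\mathbb E[r\mid z,c]=F_c(z)/\|F_c(z)\|_1. \tag{7}$$

*Step 1: tests involving the unknown parameters.* Let $g$ be a vector of bounded-degree polynomials in the entries of $\Theta(z)$. Their coefficients may be arbitrary bounded functions of $u$. We choose the dictionary so that

$$|\mathbb E\langle g,r-u\rangle|=O(\xi). \tag{8}$$

Each of the boundedly many monomials in the entries of $\Theta$ has the form $e^{G(z)}$, where $\deg G\le t$ and $|G|=O(1)$. By (3), it suffices to approximate each $e^G$, with mean absolute error $O(\xi)$, by a combination of dictionary elements whose absolute coefficients have bounded sum.

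The Taylor polynomial of order $O(\log(1/\xi))$ has uniform error at most $\xi$ and norm at most $e^{|G|}$. In general we therefore use all monomials of degree $O(\log(1/\xi))$.

Under the envelope condition we use random features, as in [21]. For a fixed constant $a$, we can write $G=G_0+G_1$, where $G_0$ involves boundedly many variables and

$$G_1=a\sum_{B\cap S\ne\emptyset}s_B\theta^\circ_Bz^{B\setminus S},\qquad|s_B|\le1.$$

Let $\mu=a\sum_{B\cap S\neq\emptyset}\theta^\circ_B=O(1)$. Draw a Poisson$(\mu)$ number of sets $B_i$ meeting $S$, with probabilities proportional to $\theta^\circ_B$. Put $\chi=\prod_iz^{B_i\setminus S}$. Then $e^{G_1(z)}=e^\mu\,\mathbb E[\chi(z)\prod_is_{B_i}]$. By the variance bound and Markov's inequality, an average over $\xi^{-4}$ draws has mean absolute error $O(\xi)$ with probability $1-\xi$. The dictionary consists of the drawn monomials times all monomials of a suitable bounded degree, which account for $e^{G_0}$.

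*Step 2: the prediction is near the true span.* Take $g=\Delta(I-\Theta\Theta^+)u$, which is polynomial in $\Theta$. By (7), $\mathbb E\langle g,r\rangle=0$. Also $\langle g,u\rangle=\Delta\operatorname{dist}(u,\Theta)^2$. So (5) and (8) give

$$\mathbb E\operatorname{dist}(u,\Theta)^2\le\eta^{-O(1)}\xi. \tag{9}$$

*Step 3: decoding the prediction.* Let $\Theta'(u)$ minimize $\operatorname{dist}(u,\Theta')$ over the $\eta$-admissible matrices with $K$ columns, anchor set $A$, and polynomial coefficients in $\xi\mathbb Z$. This is a search over polynomially many choices. Rounding the true coefficients down to $\xi\mathbb Z$ preserves equalities and gaps of at least $\eta$, since $\eta$ is a multiple of $\xi$. Hence (5) gives

$$\operatorname{dist}(u,\Theta'(u))\le\operatorname{dist}(u,\Theta)+\eta^{-O(1)}\xi. \tag{10}$$

Put $\delta_c=\min_a\|F_c-F'_a\|$ and $W_c=\prod_a\|F_c-F'_a\|^2$, so that $\delta_c^{2K}\le W_c\le O(\delta_c)$. Take $g$ to be $\Delta W_c$ times row $c$ of $\Theta^+$. This is allowed in (8), because $\Theta'$ depends only on $u$. Using (7), we get

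$$\mathbb E\left[1\{\text{class}=c\}\frac{\Delta W_c}{\|F_c\|_1}\right]=\mathbb E\big[\Delta W_c(\Theta^+u)_c\big]+O(\xi).$$

Bound the left side from below by (5). Bound the right side by (6), (9), (10) and Jensen's inequality. The result is

$$w_c\,\mathbb E_{P_c}\delta_c^{2K}\le\eta^{-O(1)}\xi^{1/(2C_1)}.$$

Thus, for any constant $b$, a large enough $C_3$ ensures that $P_c(\delta_c>\eta^b)\le\eta^b$ whenever $w_c\ge\eta$.

*Step 4: reading off a class.* Draw $\eta^{-b}$ fresh examples. Let $x^0$ be the first one from a class $c$ with $w_c\ge\eta$. There are at most $(n+1)^t$ blocks. So for large $b$, with probability at least $1-\eta/(2k)$, this example exists and has $\delta_c\le\eta^b$ for all blocks. For each block, one of the $K$ polynomials decoded at $x^0$ is then within $O(\eta^b)$ of the restriction of $H_c$.

The algorithm tries every drawn example as $x^0$, and every polynomial $G$ decoded there for the block $A$. For each other block, it selects the decoded polynomial whose restriction to $A$ at $x^0$ is nearest to $G$. These restrictions differ pairwise by at least $\eta$ in some coefficient. So the correct trial selects the correct polynomial in every block.

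We obtain $H_c(x)-H_c(x^0)$ within $O(\eta^b)$ for all $x$ at Hamming distance at most $t$ from $x^0$. Möbius inversion in the variables $(1-x_jx^0_j)/2$ recovers $H_c$ within $O(n^t\eta^b)\le\eta$ in $|\cdot|$. For large $C_3$, the dictionaries and RBEs fail with total probability at most $\eta/2$. The resource bounds follow from Lemma 1 and $n+1\le1/\eta$. ∎

#### 2.1.2 The general case

General classes may nearly coincide, or may differ only around a few features. We show that conditioning on boundedly many features leaves a separated mixture, up to an error too small for the algorithm to detect.

**Lemma 3.** *Fix $C\ge1$ and let $0<\eta_0\le1/(4tn)$. For at most $2k$ polynomials of degree at most $t$ and width at most $\lambda$, there is a decision tree of bounded depth as follows. Each leaf has a power $\eta\in[\eta_0^{O(1)},\eta_0]$ of $1/2$ and an $(M,\eta)$-separated family of degree at most $t$ and width at most $\lambda+1$. This family is no larger than the original one, and each restricted polynomial is within $\eta^C$ of a member in $|\cdot|$. The bounds may depend on $C$. The envelope condition is preserved, with $td$ in place of $d$.*

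**Proof:** Apply Lemma 2 to the differences, with exponent $2C+1$. Consider a leaf with parameter $\eta_1$, and put $\rho=\eta_1^{2C+1}$. Let $s(c,c')$ be the degree of the polynomial that approximates $H_c-H_{c'}$ there, with degree $0$ for zero.

Write $c\sim_sc'$ if $s(c,c')<s$. In that case the part of the difference of degree at least $s$ has norm at most $\rho$. Otherwise it has norm at least $\eta_1-\rho>2\rho$. So $\sim_s$ is an equivalence relation.

For each $s\ge1$, replace the degree-$s$ part of $H_c$ by that of the first index equivalent to $c$ under $\sim_s$. This changes $H_c$ by at most $t\rho$. Pairs with $s(c,c')=0$ become equal. Every other difference has degree $s(c,c')$, and its $M$ monomials keep coefficients of absolute value at least $\eta_1-3\rho\ge\eta_1/2$. Let $\eta$ be the power of $1/2$ in $(\eta_1/4,\eta_1/2]$. Then $t\rho\le\eta_1^{2C}\le\eta^C$.

For the envelope, set the fixed variables to $1$. Restriction does not increase the number of exceptional coefficients at a feature, and the replacement leaves at most $d$ in each degree. ∎

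**Theorem 3.** *Let $P$ be any mixture (1), and let $0<\gamma<1/2$. From $(n/\gamma)^{O(1)}$ unlabeled examples, one can compute a list of $(n/\gamma)^{O(1)}$ polynomials of degree at most $t$ and width at most $\lambda$. With probability $1-\gamma$, every class with $w_c\ge\gamma$ has a member $H$ of the list with $|H-H_c|\le\gamma$. The time is $(n/\gamma)^{O(\log(n/\gamma))}$, or $(n/\gamma)^{O(1)}$ under the envelope condition.*

**Proof:** Use Lemma 3 with $C=C_2+2$, and let $D$ be its depth bound. Put $\eta_0=(\gamma/n)^b$ for a large constant $b$. For every assignment to at most $D$ features, and every allowed $\eta$, run Theorem 2 on examples that agree with the assignment. By (2), each assignment has probability bounded below, so such examples are available.

Consider a leaf of the true tree, with its value of $\eta$. The conditional distribution is within $O(\eta^C)$ in total variation of a separated mixture. The laws of $\eta^{-C_2}$ examples therefore differ by $O(\eta^2)$. A class with $w_c\ge\gamma$ has conditional weight $\Omega(\gamma)\ge\eta$. With probability $1-O(\eta_0)$, the runs thus recover every such $H_c$ on every leaf, within $O(\eta_0)$ and up to an additive constant.

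Now enumerate all trees of depth at most $D$. For each leaf, choose one output for that leaf and one constant from $\eta_0\mathbb Z\cap[-\lambda n-1,\lambda n+1]$. There are boundedly many leaves, so this produces polynomially many functions. One of them is uniformly within $O(\eta_0)$ of $H_c$, and so is each of its Fourier coefficients.

For each function, keep the coefficients of degrees $1,\dots,t$. If the resulting width $W$ exceeds $\lambda$, multiply by $\lambda/W$, which changes the polynomial by at most $n(W-\lambda)$ in $|\cdot|$. The error for the correct function is $O(n^{t+1}\eta_0)\le\gamma$. ∎

So the unlabeled distribution may fail to identify the classes, but it leaves only $O(\log(n/\gamma))$ bits undetermined.

### 2.2 Algorithm Design

The list gives the following algorithm. Steps 3 and 4 use fresh examples.

1) Compute the list of Theorem 3.

2) Form all *candidates* $Q=\sum_ae^{H'_a+\beta_a}$ with at most $k$ terms. Here $H'_a$ is in the list, $\beta_a\in\gamma\mathbb Z$, and $|\beta_a|\le(\lambda+1)n+\log(1/\gamma)+1$.

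3) To classify, assign labels to the terms of each candidate in all possible ways. Each choice predicts the label whose terms have the largest sum. Return the classifier with the fewest errors on the labeled data.

4) To learn the distribution, select the candidate with the largest empirical block pseudo-likelihood [22], $\sum_{|S|\le m}\log Q(x_S\mid x_{-S})$, for a constant $m$ specified below. Return the fields $P'_a\propto e^{H'_a}$, weighted by the empirical means of $\pi'_a=e^{H'_a+\beta_a}/Q$.

No step computes a partition function. Let $0<\varepsilon<1/2$ and $N=n/\varepsilon$.

**Theorem 4.** *For every model (1), $N^{O(1)}$ unlabeled examples and $O(\varepsilon^{-2}\log N)$ labeled examples suffice to find, with probability $1-\varepsilon$, a classifier whose error exceeds the Bayes error by at most $\varepsilon$. The time is $N^{O(\log N)}$, or $N^{O(1)}$ under the envelope condition.*

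**Proof:** Let $\gamma$ be a small constant multiple of $\varepsilon$. When Theorem 3 succeeds, some candidate $Q^*$ has one term for each class with $w_c\ge\gamma$, and this term equals $w_cP_c$ up to a factor $e^{\pm2\gamma}$. With the correct labels, $Q^*$ approximates the joint distribution of $(x,y)$ within $O(\gamma)$ in $\ell_1$. The excess error of its classifier is at most this $\ell_1$ error, hence at most $\varepsilon/2$.

There are $N^{O(1)}$ classifiers, all chosen without labels. By Hoeffding's inequality, $O(\varepsilon^{-2}\log N)$ labeled examples estimate all their errors within $\varepsilon/4$, with probability $1-\varepsilon/2$. ∎

Step 4 needs more care. At low temperature, two distributions can have nearly equal block conditionals and still be far apart. Linear independence shows that the reweighting in Step 4 removes this difficulty.

**Theorem 5.** *For every model (1), $N^{O(1)}$ unlabeled examples suffice to find, with probability $1-\varepsilon$, the weights and polynomials of a mixture of the form (1) within total variation distance $\varepsilon$ of $P$. The time bounds are those of Theorem 4.*

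**Proof:** Let $C_1$ be the constant of Corollary 1 for blocks of size at most $4k^2Mt$. Use Lemma 3 with $C=C_1+1$, and let its bounds be depth $D$ and $\eta\ge\eta_0^{C'}$. For a large constant $b$, put

$$m=\max(4k^2Mt,2^D),\quad\eta_0=N^{-b},\quad\xi=\eta_0^{CC'},\quad\gamma=\xi^2/(n+1)^m.$$

By (2), all the log conditionals in Step 4 are bounded. So polynomially many examples estimate all their means within $\gamma$. The candidate $Q^*$ of the previous proof has $\|P-Q^*\|_1=O(\gamma)$. Using (2) again, its expected conditional Kullback–Leibler divergence is $O(\gamma)$ on every block. For the selected $Q$, these divergences therefore sum to $O(\xi^2)$. Pinsker's inequality gives

$$\mathbb E_P\|P(\cdot\mid x_{-S})-Q(\cdot\mid x_{-S})\|_1=O(\xi)\qquad(|S|\le m). \tag{11}$$

Put $\mu_a=\pi'_aP$, so that $P=\sum_a\mu_a$. We show that each $\mu_a$ is nearly a multiple of $P'_a$.

*Within a leaf.* Apply Lemma 3 to the true and selected polynomials together. On a leaf, assign each of them to a nearby member $g$ of the separated family. Let $\pi_g(x)$ be the true posterior probability of the classes assigned to $g$. Let $\pi'_g$ be the sum of the $\pi'_a$ assigned to $g$.

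Take an anchor set $A$ of size at most $4k^2Mt$, and fix $z=x_{-A}$ in the leaf. Let $\Theta$ be the admissible matrix of the family restricted to $A$. Up to factors $1+O(\eta^C)$, the vectors $\pi_gP(\cdot\mid z)$ and $\pi'_gQ(\cdot\mid z)$ equal $\alpha_gF_g$ and $\alpha'_gF_g$ for some scalars $\alpha_g,\alpha'_g\ge0$. Summing over $g$ and using (5) gives

$$\|\alpha-\alpha'\|=O(\eta^{-C_1})\big(\|P(\cdot\mid z)-Q(\cdot\mid z)\|_1+\eta^C\big).$$

By (2), the same bound holds for $|\pi_g-\pi'_g|$. Since $\xi\le\eta^C$, (11) shows that $\|\pi_gP-\pi'_gP\|_1=O(\eta)$ on the leaf.

Suppose that $a$ is assigned to $g$. Up to factors $1+O(\eta^C)$, the ratio $\pi'_a/\pi'_g\le1$ is constant on the leaf, and $\pi_gP$ is a multiple of $P'_a$ there. Summing over the leaves gives

$$\|\mu_a-\kappa P'_a\|_1=O(\eta_0), \tag{12}$$

where $\kappa$ is constant on each leaf. Thus $\kappa=\kappa(x_T)$, where $T$ is the set of at most $m$ variables in the tree.

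*Across leaves.* Let $R$ resample $x_T$ from $P'_a(\cdot\mid x_{-T})$. This operator is an $\ell_1$ contraction on measures. It fixes

$$\nu(x)=\pi'_a(x)P(x_{-T})Q(x_T\mid x_{-T}),$$

because $\nu$ is $e^{H'_a}$ times a function of $x_{-T}$. By (11), $\|\mu_a-\nu\|_1=O(\xi)$. Together with (12), this gives

$$\mathbb E_{P'_a}\big|\kappa-\mathbb E_{P'_a}[\kappa\mid x_{-T}]\big|=\|\kappa P'_a-R(\kappa P'_a)\|_1=O(\eta_0).$$

By (2), the left side is at least a constant times $\max\kappa-\min\kappa$. So $\kappa$ is constant up to $O(\eta_0)$, and

$$\|\mu_a-(\mathbb E_P\pi'_a)P'_a\|_1=O(\eta_0).$$

Sum over $a$, and estimate each weight $\mathbb E_P\pi'_a$ within $\eta_0$. The total error is $O(\eta_0)\le\varepsilon$. ∎

## 3 Lower Bounds

Standard information-theoretic arguments show that the label bound is tight and that the unlabeled data are essential. Both statements already hold for two equally likely classes $y=\pm1$ with $t=1$.

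**Theorem 6.** *Fix $\lambda>0$ and let $n$ be sufficiently large.*

*1) If $\varepsilon\le(\tanh\lambda)/5$, excess error at most $\varepsilon$ with probability $1/2$ requires $\Omega(\varepsilon^{-2}\log n)$ labeled examples, even when $P$ is known exactly.*

*2) With no unlabeled data and at most $n/1600$ labeled examples, every learner has expected excess error above $1/4$ on some model.*

**Proof:** Let $\ell$ be the number of labeled examples. The divergence of a sign with mean $s$ from a uniform sign lies between $s^2/2$ and $s^2$.

1) Choose $j$ uniformly. Given $y$, let $x_j$ have mean $5\varepsilon y$, and let the other features be uniform. Then $P$ is uniform for every $j$. A classifier $f$ has excess error $5\varepsilon P(f\ne x_j)$, so a successful one agrees with $x_j$ on at least $4/5$ of the cube. This identifies $j$. The labeled data carry at most $25\varepsilon^2\ell$ nats about $j$. Fano's inequality gives $25\varepsilon^2\ell+\log2\ge\frac12\log n$.

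2) Choose $v\in\{-1,1\}^n$ uniformly, and put $\rho=2/\sqrt n$. Given $y$, let the features be independent with means $\rho yv_j$. By Hoeffding's inequality, the Bayes error is at most $e^{-2}<0.14$.

Given the training data, the $v_j$ are independent with some means $s_j$. The data carry at most $\ell\rho^2$ nats about each $v_j$, so $\mathbb Es_j^2\le2\ell\rho^2$. The conditional law of a test pair $(x,y)$ has divergence at most $\rho^2\sum_js_j^2$ from the uniform law. The expectation of this quantity is at most $32\ell/n$. By Pinsker's inequality, the expected error is at least $1/2-4\sqrt{\ell/n}\ge0.4$. ∎

Some bound on the width is also necessary. With $t=2$ and unbounded coefficients, a class can be arbitrarily close to uniform on any set of points that have exactly one positive feature. Split those $n$ points evenly between two classes. As the coefficients grow, any fixed number of unlabeled examples becomes uninformative about the split, and $\Omega(n)$ labels are needed.

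## 4 Conclusions

For mixtures of Markov random fields of bounded order and width, unlabeled data reduce the label complexity from at least linear to logarithmic in the number of features. Conditional independence, sparsity and identifiability are all unnecessary. The result is theoretical, and the exponents in our proofs are far too large for practical use. Three questions remain open here.

1) Can the running time be made polynomial without the envelope condition? The dictionary in Step 1 of Theorem 2 is the only superpolynomial cost.

2) What is the correct dependence on $k$, $t$ and $\lambda$?

3) How much of the saving survives when the model (1) holds only approximately?
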